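# Covariate-wise Doubly Robust Inference for the Hazard Ratio under Informative Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** When censoring depends on baseline covariates, doubly robust inference for the marginal hazard ratio trades the overall error of a failure time model against that of a censoring time model. We show that this trade can be made one covariate at a time, and we find its limit.

Consider a fixed number $d$ of covariates whose density on the unit cube is bounded away from zero, and conditional hazards that are bounded and Hölder continuous in time. In the $j$th covariate, let the failure hazard and the covariate density have Hölder exponent $\alpha_j>0$, and let the censoring hazard have exponent $\gamma_j>0$. Put
$$D=\min_{w\in[0,1]^d}\max\Big\{\sum_j \frac{w_j}{\alpha_j},\ \sum_j\frac{1-w_j}{\gamma_j}\Big\}.$$
For $D<2$ we construct an asymptotically normal estimator. It has the influence function of the augmented inverse probability of censoring weighted estimator with known nuisance functions, and it is not told which hazard is smooth in which covariate. For $D>2$ no estimator is uniformly root-$n$ consistent. The condition $D<2$ allows both nuisance functions to have arbitrarily slow polynomial estimation rates. We also show that smoothness of the covariate density cannot be dropped. The case $D=2$ is left open.

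**Keywords:** AIPCW; Anisotropic smoothness; Cox model; Higher-order estimation; Minimax lower bound.

## 1 Introduction

The marginal hazard ratio of the Cox (1972) model is the usual summary of a two-group survival comparison. If baseline covariates predict both failure and censoring, its partial likelihood estimator is biased. Inverse probability of censoring weighting removes the bias given a correct censoring model (Robins and Finkelstein, 2000).

Luo and Xu (2022) developed the augmented version (AIPCW). Non-collapsibility makes a compatible failure time model hard to specify, so they used nonparametric learners and required the product of the two error rates to be $o(n^{-1/2})$. Related conditions appear in Ying (2023), Westling et al. (2024) and Luo et al. (2025). Luo and Xu closed by noting that such rates are often not established, and that the two models may use different covariates. This raises a question: can each model be responsible for only some of the covariates?

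Existing optimality theory describes each nuisance function by overall measures of its difficulty. If only the two error rates are known, their product cannot be improved for treatment effects and related functionals (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). Gu et al. (2026) obtain sharper bounds by separating approximation error from stochastic error.

Under isotropic Hölder smoothness $\alpha$ and $\gamma$, the root-$n$ threshold for a mean with outcomes missing at random is $\alpha+\gamma=d/2$. Higher-order influence functions give root-$n$ estimators above it (Robins et al., 2008, 2009; Liu et al., 2017). For censored data, Zeng (2004) reduces the covariates to two risk scores, and needs one of the two working models to be entirely correct.

In this paper we show that the root-$n$ threshold is set by the best division of the covariates between the two models. A Hölder class with exponents $\alpha_j$ is Donsker when $\sum_j1/\alpha_j<2$. Our condition $D<2$ says that the covariates can be divided, fractions being allowed, so that each model satisfies this inequality on its own share. The division need not be known. In particular, two problems with identical nuisance estimation rates can fall on opposite sides of the threshold. To our knowledge the sufficiency of $D<2$ is new even for missing outcomes.

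The estimator solves an exact quadratic system for the errors of two crude preliminary estimates, with ordinary multiplication replaced by a truncated product. Several ingredients come from earlier work:

- Splitting a product by the resolutions of its factors in each coordinate is the idea behind multi-parameter paraproducts (Muscalu et al., 2004).
- Discarding high-resolution terms from unbiased multilinear estimators goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008).
- Our lower bound adapts the mixture method of Birgé and Massart (1995) and Robins et al. (2009).

Section 1.1 gives the assumptions. Section 2 builds the estimator, and Section 3 states its properties and the lower bounds. Section 4 gives examples and Section 5 discusses limitations. Proofs are in the Appendix.

### 1.1 Model and assumptions

Let $T$ and $C$ be the failure and censoring times, $A\in\{0,1\}$ the group, and $Z\in[0,1]^d$ the covariates. Time is scaled so that follow-up ends at 1. For each of $n$ independent and identically distributed subjects we observe $A$, $Z$ and, for $t\in[0,1]$,
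$$N(t)=I(T\le t,\ T\le C),\qquad N_c(t)=I(C\le t,\ C<T),\qquad Y(t)=I(T\wedge C\ge t).$$

Write $f(z|a)$ for the covariate density in group $a$. Write $\lambda(t|a,z)$ and $\lambda_c(t|a,z)$ for the conditional hazards of $T$ and $C$, and $S$ and $S_c$ for the corresponding survival functions. Put $p_a=P(A=a)$ and $S_a(t)=P(T>t|A=a)$. Fix $\epsilon\in(0,1]$ and $M\ge3$.

For $s=k+r$, with $k$ an integer and $0<r\le1$, the $C^s$ norm of a function of one variable is the largest of the sup norms of its derivatives of orders $0,\dots,k$ and the $r$-Hölder constant of its $k$th derivative.

**Assumption 1.** $C\perp T\mid(A,Z)$.

**Assumption 2.** $p_a\ge1/M$ and $1/M\le f\le M$. As functions of $t$, both $\lambda$ and $\lambda_c$ have $C^\epsilon$ norm at most $M$.

**Assumption 3.** There are $\alpha_j,\gamma_j\in[\epsilon,1/\epsilon]$, $j=1,\dots,d$, with the following property. As functions of $z_j$, with all other arguments fixed, $f$ and $\lambda$ have $C^{\alpha_j}$ norm at most $M$, and $\lambda_c$ has $C^{\gamma_j}$ norm at most $M$.

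Thus $\alpha$ describes the law of the full data, and $\gamma$ describes the censoring mechanism. The target is $\beta$ in the marginal proportional hazards model
$$S_a(t)=\exp\{-e^{\beta a}\Lambda_0(t)\}\quad(0\le t\le1),\qquad S_a(1)\le1-1/M. \tag{1}$$

Define
$$D=\min_{w\in[0,1]^d}\max\Big\{\sum_j\frac{w_j}{\alpha_j},\ \sum_j\frac{1-w_j}{\gamma_j}\Big\}
=\max_{0\le s\le1}\sum_j\min\Big\{\frac{s}{\alpha_j},\frac{1-s}{\gamma_j}\Big\}. \tag{2}$$
The second equality is the minimax theorem applied to $\sum_j\{sw_j/\alpha_j+(1-s)(1-w_j)/\gamma_j\}$.

We write $\lesssim$ for an inequality that holds for all large $n$ up to a constant. Both the constant and the required size of $n$ depend only on $d,\epsilon,M$.

## 2 Covariate-wise doubly robust inference

We first estimate $S_a$ within each group, and suppress $a$ in the conditional quantities. The two curves are combined in Section 2.4.

### 2.1 Preliminary estimates and the AIPCW process

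Let $m=\lceil n^{\epsilon/(8d)}\rceil$. Cut the covariate space into $m^d$ equal cubes and the time axis into $m$ equal intervals. From a training sample, compute the histogram $\tilde f$. Also compute the life-table hazards $\tilde\lambda$ and $\tilde\lambda_c$: in each cube and interval, divide the number of events by the time at risk. Let $\tilde S$ and $\tilde S_c$ be their survival functions.

These estimates are constant in $z$ on each cube. Appendix C shows that, with probability tending to one,
$$\|\tilde f-f\|_\infty+\|\tilde\lambda-\lambda\|_\infty+\|\tilde\lambda_c-\lambda_c\|_\infty\lesssim m^{-\epsilon}. \tag{3}$$
We treat them as fixed.

For a new subject, define
$$\xi(t)=1-\int_0^t\frac{dN(s)-Y(s)\tilde\lambda(s|Z)\,ds}{\tilde S(s|Z)\tilde S_c(s|Z)},\qquad
\zeta(t)=-\int_0^t\frac{dN_c(s)-Y(s)\tilde\lambda_c(s|Z)\,ds}{\tilde S(s|Z)\tilde S_c(s|Z)}.$$
Comparing differentials shows that $\xi+\zeta=I(T\wedge C>t)/(\tilde S\tilde S_c)$. Hence
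$$\tilde\Gamma(t):=\tilde S(t|Z)\xi(t)=\frac{I(T\wedge C>t)}{\tilde S_c(t|Z)}-\tilde S(t|Z)\zeta(t). \tag{4}$$
This is the augmented at-risk process of Luo and Xu (2022).

Let $\Gamma$ be the same process computed with the true hazards. With these hazards, $\zeta$ has mean zero given $(T,A,Z)$. Therefore $E\{\Gamma(t)|T,A,Z\}=I(T>t)$.

### 2.2 A quadratic system for the nuisance errors

The relative errors of the preliminary estimates are
$$u(t,z)=\frac{f(z)S(t|z)}{\tilde f(z)\tilde S(t|z)}-1,\qquad v(t,z)=\frac{S_c(t|z)}{\tilde S_c(t|z)}-1.$$
The marginal survival function is affine in $u$:
$$S_a(t)=\int\tilde f(z)\tilde S(t|z)\{1+u(t,z)\}\,dz. \tag{5}$$

Put
$$U(t,z)=\frac{f(z)}{\tilde f(z)}E\{\xi(t)|Z=z\}-1,\qquad V(t,z)=\frac{f(z)}{\tilde f(z)}E\{\zeta(t)|Z=z\}.$$
By Assumption 1, $E(dN-Y\tilde\lambda\,dt\mid Z)=SS_c(\lambda-\tilde\lambda)\,dt$. Also $du=-(1+u)(\lambda-\tilde\lambda)\,dt$. It follows that $dU=(1+v)\,du$, and in the same way $dV=(1+u)\,dv$. Since $U(0)=u(0)$ and $V(0)=v(0)=0$,
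$$u(t)=U(t)-\int_0^tv\,du,\qquad v(t)=V(t)-\int_0^tu\,dv. \tag{6}$$

This system is exact. Each product in it has one factor with smoothness $\alpha$ and one with smoothness $\gamma$.

Regarded as measures in $z$, both $U$ and $V$ have unbiased estimators. For a set $I$ of subjects in the group, these are
$$\hat U^I(t,dz)=\frac1{|I|}\sum_{i\in I}\frac{\xi_i(t)}{\tilde f(Z_i)}\delta_{Z_i}(dz)-dz,\qquad
\hat V^I(t,dz)=\frac1{|I|}\sum_{i\in I}\frac{\zeta_i(t)}{\tilde f(Z_i)}\delta_{Z_i}(dz).$$
Substituting $\hat U^I$ for $u$ in (5) gives the AIPCW survival curve. To improve on it we need a way to multiply such measures.

### 2.3 A truncated product

Let $P_l$ be the orthogonal projection of $L^2[0,1]$ onto piecewise polynomials of degree at most $1/\epsilon$ on $m2^l$ equal intervals. Put $Q_0=P_0$ and $Q_l=P_l-P_{l-1}$. For $\mathbf l=(l_1,\dots,l_d)$, put $Q_{\mathbf l}=Q_{l_1}\otimes\cdots\otimes Q_{l_d}$. These operators are orthogonal projections with bounded kernels, so they also act on finite measures.

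Let $J=\lceil\epsilon^{-1}\log_2n\rceil$. Let $\mathcal I$ be the set of pairs $\mathbf l,\mathbf l'\in\{0,\dots,J\}^d$ such that
$$\sum_{j=1}^d\min(l_j,l'_j)\le(1-\epsilon/4)\log_2n. \tag{7}$$
Define
$$g\star g'=\sum_{(\mathbf l,\mathbf l')\in\mathcal I}(Q_{\mathbf l}g)(Q_{\mathbf l'}g'),\qquad
\mathcal B(v,u)(t)=\int_{(0,t]}v(s-)\star du(s).$$

The minimum in (7) is taken separately for each covariate. Both factors may therefore have very high resolution, as long as they have it in different covariates. Lemma 1 shows that the left side of (7) controls both the variance of a retained term and the size of a discarded one.

We iterate (6) with the truncated product. Start from $u_0=U$ and $v_0=V$, and for $k<K=\lceil8d/\epsilon^2\rceil$ put
$$u_{k+1}=U-\mathcal B(v_k,u_k),\qquad v_{k+1}=V-\mathcal B(u_k,v_k). \tag{8}$$
For a function that is Lipschitz in $t$, write $\|u\|_*=\|u(0,\cdot)\|_\infty+\|\partial_tu\|_\infty$.

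**Theorem 1.** *Under Assumptions 1–3 and (3), $\|u_k\|_*+\|v_k\|_*\lesssim m^{-\epsilon}$ for all $k\le K$, and*
$$\|u_K-u\|_*+\|v_K-v\|_*\lesssim(\log n)^{2d}\,n^{-(1-\epsilon/4)/D}+n^{-1}.$$

The recursion does not use the exponents or the minimizer $w$ in (2). These enter only its analysis.

### 2.4 Cross-fitted estimator

We estimate (8) without bias by computing the two factors of each product from different subjects. For an index set $I$, let $I'$ and $I''$ be its first and second halves. Start from $\hat u_0^I=\hat U^I$ and $\hat v_0^I=\hat V^I$, and put
$$\hat u_{k+1}^I=\hat U^I-\mathcal B(\hat v_k^{I'},\hat u_k^{I''}),\qquad
\hat v_{k+1}^I=\hat V^I-\mathcal B(\hat u_k^{I'},\hat v_k^{I''}). \tag{9}$$

Under (1), $S_0\,dS_1=e^\beta S_1\,dS_0$. The hazard ratio can thus be estimated by a ratio of weighted integrals, as in Begun and Reid (1983).

**Algorithm 1.** Split the sample into two folds of equal size, up to one subject. Use each fold in turn for training and the other for estimation.

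1. On the training fold, compute the estimates of Section 2.1 and the group proportions $\tilde p_a$. Put
$$\tilde S_a(t)=\int\tilde f(z|a)\tilde S(t|a,z)\,dz,\qquad e^{\tilde\beta}=\frac{\log\tilde S_1(1)}{\log\tilde S_0(1)},\qquad \tilde\omega=\frac1{\tilde p_0\tilde S_0+\tilde p_1e^{\tilde\beta}\tilde S_1}.$$
2. For each $a$, let $I$ index the subjects of group $a$ in the estimation fold. Run (9), and put
$$\hat S_a(t)=\int\tilde f(z|a)\tilde S(t|a,z)\{dz+\hat u_K^I(t,dz)\}.$$
3. Compute $\hat H_a=-\int_{(0,1]}\tilde\omega(t)\hat S_{1-a}(t-)\,d\hat S_a(t)$ and $\log(\hat H_1/\hat H_0)$.

*Output:* the average $\hat\beta$ of the two logarithms, and the average $\hat S_a^{cf}$ of the two curves. An undefined output is set to zero.

The only tuning constant is $\epsilon$.

## 3 Asymptotic Properties

Let
$$r_n=n^{-1/2-\epsilon^2/(20d)}+(\log n)^{2d}\,n^{-(1-\epsilon/4)/D}.$$
If $D\le2-\epsilon$, then $(1-\epsilon/4)/D\ge1/2+\epsilon/8$, and so $r_n=o(n^{-1/2})$. Theorems 2 and 3 hold uniformly over all laws and exponents that satisfy their assumptions with the given $d,\epsilon,M$.

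**Theorem 2.** *Under Assumptions 1–3, for each $t\in[0,1]$,*
$$\hat S_a^{cf}(t)-S_a(t)=\frac1n\sum_{i=1}^n\frac{I(A_i=a)}{p_a}\{\Gamma_i(t)-S_a(t)\}+O_p(r_n).$$

The summand is the efficient influence function of $S_a(t)$ in the nonparametric model (van der Laan and Robins, 2003).

Let $\psi$ be the influence function of the AIPCW estimator of $\beta$ when $S$ and $S_c$ are known. Appendix A gives $\psi$ and a plug-in estimator $\hat\sigma^2$ of its variance.

**Theorem 3 (covariate-wise double robustness).** *Under Assumptions 1–3 and model (1),*
$$\hat\beta-\beta=\frac1n\sum_{i=1}^n\psi_i+O_p(r_n),\qquad \hat\sigma^2=E\psi^2+o_p(1).$$
*If $D\le2-\epsilon$, then $\sqrt n(\hat\beta-\beta)/\hat\sigma$ converges in distribution to $N(0,1)$.*

Any positive exponents with $D<2$ are covered by taking $\epsilon$ small enough. The next result shows that the constant 2 cannot be raised, and that the covariate density matters.

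**Theorem 4.** *Fix $\alpha$ and $\gamma$. Let $\mathcal P$ be either of the following classes.*

*(a) All laws satisfying Assumptions 1–3 and (1), where $D>2$.*

*(b) All laws satisfying these conditions except the smoothness of $f$, where $d\ge2$ and $\alpha_1+\gamma_2<1/4$.*

*Then, for every $\kappa>0$,*
$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\mathcal P}P\big(\sqrt n\,|\check\beta-\beta|\ge\kappa\big)\ge\frac12,$$
*where the infimum is over all estimators. In (a) this remains true if $Z$ is known to be uniform and independent of $A$.*

Part (b) holds however large the other exponents are, so it includes cases with $D<2$. This differs from the isotropic missing data problem, where root-$n$ inference above the threshold needs no smoothness of $f$ (Liu et al., 2017).

## 4 Examples

**Cox models that are each right about some covariates.** Suppose that Assumptions 1 and 2 and model (1) hold, with $\epsilon\le1/d$. Suppose that, for an unknown $B\subset\{1,\dots,d\}$,
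$$\lambda(t|a,z)=h_1(t,a,z_{B^c})\exp(\theta_a^\top z_B),\qquad
\lambda_c(t|a,z)=h_2(t,a,z_B)\exp(\vartheta_a^\top z_{B^c}).$$
Here $h_1$ and $h_2$ are arbitrary $\epsilon$-Hölder functions. Suppose also that $f$ has $d$ bounded derivatives in each $z_j$ with $j\in B$.

Take $(\alpha_j,\gamma_j)=(d,\epsilon)$ for $j\in B$, and $(\epsilon,d)$ otherwise. Assumption 3 holds for some $M$, and $w_j=I(j\in B)$ gives $D\le1$. So Theorem 3 applies. One estimator gives valid inference for all $2^d$ choices of $B$, although both ordinary Cox models can be wrong and every covariate can affect both times.

**Nuisance rates do not determine the answer.** Put $D_T=\sum_j1/\alpha_j$ and $D_C=\sum_j1/\gamma_j$. The minimax $L^2$ rate for a function with exponents $\alpha$ is $n^{-1/(2+D_T)}$ (see Kerkyacharian et al., 2001), and likewise for $\gamma$.

Restricting $w_j$ in (2) to be constant gives the condition $1/D_T+1/D_C>1/2$. In the isotropic case this is $\alpha+\gamma>d/2$. Table 1 shows the gain from letting $w_j$ vary.

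*Table 1. Exact values for $d=10$.*

| $(\alpha_j,\gamma_j)$, $j\le5$ | $(\alpha_j,\gamma_j)$, $j>5$ | Product of the two rates | $1/D_T+1/D_C$ | $D$ | Root-$n$ inference |
|---|---|---|---|---|---|
| (3, 3) | (3, 3) | $n^{-3/8}$ | 3/5 | 5/3 | possible |
| (3, 1) | (1, 3) | $n^{-3/13}$ | 3/10 | 5/3 | possible |
| (3, 3) | (1, 1) | $n^{-3/13}$ | 3/10 | 10/3 | impossible |
| (3, 0.1) | (0.1, 3) | $n^{-6/161}$ | 6/155 | 5/3 | possible |

The second and third rows have the same nuisance rates and opposite answers. In the last row, 0.1 can be replaced by any smaller positive number without changing $D$.

**Missing outcomes.** Let a binary outcome $W$ be observed when $R=1$, with $R\perp W\mid Z$. Suppose that $\pi(z)=P(R=1|z)$ and $b(z)=P(W=1|z)$ are bounded away from zero.

If $R=0$, draw $C$ from a fixed smooth density supported in $(0,1/2)$. If $W=0$, draw $T$ from one supported in $(1/2,1)$. Otherwise set these times to infinity. The resulting censored data can be generated from $(Z,R,RW)$, and
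$$P(T>1)=E(W),\qquad \Gamma(1)=b(Z)+R\{W-b(Z)\}/\pi(Z).$$
Suppose that $f$ and $b$ have exponents $\alpha$, that $f$ is bounded away from zero, and that $\pi$ has exponents $\gamma$. Theorem 2, applied to one group, then gives an efficient estimator of $E(W)$ whenever $D<2$.

## 5 Discussion

For a smooth covariate density, root-$n$ inference depends on which covariates each model is smooth in, and overall nuisance rates do not record this. The product-rate condition can fail by any polynomial margin short of inconsistency while the AIPCW limiting distribution remains attainable.

The results are asymptotic, with $d$ fixed. The constants in Algorithm 1 were chosen to keep the proofs short. The number of sample splits and the logarithmic factors are large, and we have not studied finite-sample performance. A practical implementation will need further work.

Some theoretical questions also remain. We have not settled the case $D=2$, or found the exact minimax rate for $D>2$. The threshold for densities that are less smooth than the failure hazard is open. Finally, $\hat\beta$ matches the AIPCW estimator with known nuisance functions, which need not be efficient under the restriction (1).

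## Appendix

## A Notation and Expressions

Put $\omega=(p_0S_0+p_1e^\beta S_1)^{-1}$ and $\bar a=p_1e^\beta S_1\omega$. Define
$$dM^{aug}=-d\Gamma-\Gamma e^{\beta A}d\Lambda_0,\qquad
\nu=\int_0^1\frac{\bar a(1-\bar a)}{\omega}\,d\Lambda_0,\qquad
\psi=\frac1\nu\int_0^1(A-\bar a)\,dM^{aug}.$$
Let $\tilde\psi_i$ be this expression for subject $i$, computed with the training fold quantities $\tilde\Gamma$, $\tilde p_a$, $\tilde S_a$, $\tilde\beta$ and $\tilde\Lambda_0=-\log\tilde S_0$. Then $\hat\sigma^2=n^{-1}\sum_i\tilde\psi_i^2$.

Write $\eta=m^{-\epsilon}$ and $L_n=(J+1)^{2d}$. There are $L_n$ pairs of levels in all. Write $|\mathbf l\wedge\mathbf l'|$ for the left side of (7).

We identify a process $u(t,dz)$ with the signed measure $du$ on $[0,1]\times[0,1]^d$ that gives mass $u(t,E)$ to $[0,t]\times E$. Write $\langle du,h\rangle=\int h\,du$. Let $\mu=(\delta_0+dt)\otimes dz$, and let $\|h\|$ be the $L^2(\mu)$ norm.

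For a random process $\hat u$, let $\mathcal V(\hat u)$ be the least constant such that
$$\operatorname{Var}\langle d\hat u,h\rangle\le\mathcal V(\hat u)\|h\|^2$$
for all bounded measurable $h$. For fixed $n$ and preliminary estimates satisfying (3), all measures in (9) have bounded total variation and all kernels are bounded. This justifies the uses of Fubini's theorem below.

## B Proof of Covariate-wise Double Robustness

**Lemma 1.**

*(a) $\|g\star g'\|_\infty\lesssim L_n\|g\|_\infty\|g'\|_\infty$.*

*(b) Suppose that on each of the $m^d$ cubes, and for each $j$, the $C^{\alpha_j}$ norm of $g$ and the $C^{\gamma_j}$ norm of $g'$ in $z_j$ are $\lesssim1$. Then*
$$\|g\star g'-gg'\|_\infty\lesssim b_n:=L_nn^{-(1-\epsilon/4)/D}+n^{-1}.$$

*(c) For $h\in L^2([0,1]^d)$,*
$$\iint\Big\{\int h(y)(\delta_z\star\delta_{z'})(y)\,dy\Big\}^2dz\,dz'\lesssim L_n^2\,n^{1-\epsilon/8}\int h^2.$$

*Proof.* Expanding $P_l$ in rescaled Legendre polynomials gives
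$$|Q_l(x,x')|\lesssim m2^l\,I\{|x-x'|\le2/(m2^l)\}. \tag{10}$$
The same bound holds for $P_l$. So these operators are uniformly bounded in sup norm, which gives (a).

For (b), note that if $l_j\ge1$, then $Q_{l_j}$ annihilates the piecewise Taylor polynomial of $g$ in $z_j$ on the intervals of level $l_j-1$. Applying the remaining bounded operators gives $\|Q_{\mathbf l}g\|_\infty\lesssim2^{-\alpha_jl_j}$. This bound also holds when $l_j=0$. Therefore
$$\|Q_{\mathbf l}g\|_\infty\|Q_{\mathbf l'}g'\|_\infty\lesssim2^{-\max_j\alpha_jl_j-\max_j\gamma_jl'_j}.$$
With $w$ a minimizer in (2),
$$|\mathbf l\wedge\mathbf l'|\le\sum_j\{w_jl_j+(1-w_j)l'_j\}\le D\Big(\max_j\alpha_jl_j+\max_j\gamma_jl'_j\Big).$$
So each pair outside $\mathcal I$ contributes $\lesssim n^{-(1-\epsilon/4)/D}$.

The sum over all pairs is $(P_J^{\otimes d}g)(P_J^{\otimes d}g')$. Taylor approximation, one coordinate at a time, shows that this differs from $gg'$ by $\lesssim2^{-\epsilon J}\le n^{-1}$. This proves (b).

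For (c), consider one pair in $\mathcal I$. Since $Q_{\mathbf l}$ and $Q_{\mathbf l'}$ are orthogonal projections,
$$\iint\Big\{\int h(y)Q_{\mathbf l}(y,z)Q_{\mathbf l'}(y,z')\,dy\Big\}^2dz\,dz'
=\iint h(y)h(y')Q_{\mathbf l}(y,y')Q_{\mathbf l'}(y,y')\,dy\,dy'.$$
By (10) and (7),
$$\sup_y\int|Q_{\mathbf l}(y,y')Q_{\mathbf l'}(y,y')|\,dy'\lesssim m^d2^{|\mathbf l\wedge\mathbf l'|}\lesssim n^{1-\epsilon/8}.$$
Now use $2|h(y)h(y')|\le h(y)^2+h(y')^2$ and the symmetry of the kernels. Summing over the pairs by the triangle inequality gives (c). ∎

### Proof of Theorem 1

By (3), $\|u\|_*+\|v\|_*\lesssim\eta$. We have
$$1+u=\frac f{\tilde f}\exp\Big\{-\int_0^t(\lambda-\tilde\lambda)\,ds\Big\},\qquad \partial_tu=-(1+u)(\lambda-\tilde\lambda).$$
The preliminary estimates are constant in $z$ on each cube. Hölder bounds are preserved, up to constants, by products, exponentials and integration over $t$. So, on each cube and uniformly in $t$, both $u$ and $\partial_tu$ have $C^{\alpha_j}$ norm $\lesssim1$ in $z_j$. Likewise $v$ and $\partial_tv$ have $C^{\gamma_j}$ norm $\lesssim1$.

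The product $\star$ is commutative. Hence (6) and Lemma 1(b) give
$$\|u-U+\mathcal B(v,u)\|_*+\|v-V+\mathcal B(u,v)\|_*\lesssim b_n. \tag{11}$$
Lemma 1(a) gives $\|\mathcal B(x,y)\|_*\lesssim L_n\|x\|_*\|y\|_*$.

Let $e_k=\|u_k-u\|_*+\|v_k-v\|_*$. By (6), $e_0\lesssim\eta^2$. By (8), (11) and bilinearity,
$$e_{k+1}\lesssim L_n(\eta+e_k)e_k+b_n.$$
Now $\eta\asymp n^{-\epsilon^2/(8d)}$ and $D\le d/\epsilon$. Thus $L_n\eta\to0$ and $b_n=o(\eta)$. By induction $e_k\le\eta$ for $k\le K$ and large $n$, which gives the first claim.

It follows that $e_K\lesssim(L_n\eta)^K\eta^2+b_n$. Since $\eta^K\le n^{-1}$ and $L_n^K\eta^2\to0$, we obtain $e_K\lesssim b_n$. ∎

## C Proof of the Asymptotic Expansions

**Lemma 2.** *Let $\hat x$ and $\hat y$ be independent random processes of uniformly bounded total variation, with means $x$ and $y$ of finite norm $\|\cdot\|_*$. Then $E\mathcal B(\hat x,\hat y)=\mathcal B(x,y)$, and*
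$$\mathcal V\{\mathcal B(\hat x,\hat y)\}\lesssim L_n^2\Big\{\|x\|_*^2\,\mathcal V(\hat y)+\|y\|_*^2\,\mathcal V(\hat x)+n^{1-\epsilon/8}\,\mathcal V(\hat x)\mathcal V(\hat y)\Big\}.$$

*Proof.* We have $\langle d\mathcal B(\hat x,\hat y),h\rangle=\iint\Phi\,d\hat x\,d\hat y$, where
$$\Phi\{(s,z),(t,z')\}=I(s<t)\int h(t,z'')(\delta_z\star\delta_{z'})(z'')\,dz''.$$
Independence gives the mean. Put $e=\hat x-x$ and $e'=\hat y-y$. The centered integral is
$$\iint\Phi\,dx\,de'+\iint\Phi\,de\,dy+\iint\Phi\,de\,de'.$$

In the first term, $de'$ is integrated against the function
$$(t,z')\mapsto I(t>0)\sum_{\mathcal I}Q_{\mathbf l'}\{h(t,\cdot)\,Q_{\mathbf l}x(t,\cdot)\}(z').$$
The operators $Q$ are contractions in $L^2$ and bounded in sup norm. So this function has norm $\lesssim L_n\|x\|_*\|h\|$.

In the second term, $de$ is integrated against
$$(s,z)\mapsto\int_s^1\sum_{\mathcal I}Q_{\mathbf l}\{h(t,\cdot)\,Q_{\mathbf l'}\partial_ty(t,\cdot)\}(z)\,dt.$$
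This function has norm $\lesssim L_n\|y\|_*\|h\|$.

For the third term, condition on $e$ and apply the definition of $\mathcal V$ twice:
$$E\Big(\iint\Phi\,de\,de'\Big)^2\le\mathcal V(\hat y)\int E\langle de,\Phi(\cdot,q)\rangle^2\mu(dq)\le\mathcal V(\hat x)\mathcal V(\hat y)\iint\Phi^2\,d\mu\,d\mu.$$
By Lemma 1(c), applied for each $t$, the last integral is $\lesssim L_n^2n^{1-\epsilon/8}\|h\|^2$. ∎

### Proof of Theorem 2

*Step 1: the preliminary estimates.* With probability tending to one, each group has at least $n/(4M)$ subjects in each fold.

In each cube and time interval, the mean time at risk per subject is at least of order $m^{-d-1}\gtrsim n^{-1/4}$. The mean number of events divided by the mean time at risk is a weighted average of the hazard over that cell. It is therefore within $O(\eta)$ of the hazard throughout the cell.

By Hoeffding's inequality, all sample means involved are within $n^{-1/2}\log n$ of their expectations, with probability tending to one. The resulting error in the ratios is $O(n^{-1/4}\log n)=o(\eta)$. The histogram is treated in the same way. This proves (3).

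We may also assume that $|\tilde p_a-p_a|\le\eta$. From now on we condition on the training fold and on all group labels, and assume that these events hold.

*Step 2: mean and variance of the recursion.* Since $K$ is fixed, every index set in (9) has size of order $n$. We have $|d\xi|\lesssim dN+dt$ and $|d\zeta|\lesssim dN_c+dt$, and the hazards and density are bounded. Hence
$$\mathcal V(\hat U^I)+\mathcal V(\hat V^I)\lesssim n^{-1}.$$

Suppose that the processes at stage $k$ have means $u_k,v_k$ and satisfy $\mathcal V\lesssim n^{-1}$. By Lemma 2 and Theorem 1, each term $\mathcal B$ in (9) has the corresponding term of (8) as its mean, and
$$\mathcal V(\mathcal B)\lesssim L_n^2(\eta^2+n^{-\epsilon/8})/n\lesssim n^{-1-\epsilon^2/(10d)}. \tag{12}$$
So the same properties hold at stage $k+1$. By induction they hold for all $k\le K$.

*Step 3: the expansion.* For a bounded measurable function $g$ on $(0,1]$, put
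$$h_g(s,z)=\tilde f(z)\Big\{I(s>0)g(s)\tilde S(s|z)+\int_s^1g(t)\,d\tilde S(t|z)\Big\}.$$
Then $\|h_g\|^2\lesssim\int g^2dt$. By (5) and the product rule,
$$\int g\,d(\hat S_a-S_a)=\langle d(\hat u_K^I-u),h_g\rangle.$$

Write $\hat u_K^I-u$ as the sum of $\hat U^I-U$, a centered term $-\mathcal B$, and $u_K-u$. By (12) and Theorem 1, the last two contribute a mean square $\lesssim r_n^2\int g^2dt$.

The first contributes the centered average of $\int g\,d\tilde\Gamma_i$. From (4),
$$d\tilde\Gamma=-\frac{dN}{\tilde S_c}+\tilde\lambda\Big(\frac Y{\tilde S_c}-\tilde\Gamma\Big)dt.$$
So (3) gives $|d\tilde\Gamma-d\Gamma|\lesssim\eta(dN+dt)$. Replacing $\tilde\Gamma$ by $\Gamma$ in the centered average therefore costs $\lesssim n^{-1}\eta^2\int g^2dt$ in mean square.

Let $\bar\Gamma_a=|I|^{-1}\sum_{i\in I}\Gamma_i$, which has mean $S_a$. We have shown that
$$E\Big\{\int g\,d(\hat S_a-\bar\Gamma_a)\Big\}^2\lesssim r_n^2\int g^2dt. \tag{13}$$
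Both curves equal 1 at time zero. Take $g=I_{(0,t]}$, use $|I|=np_a/2+O_p(\sqrt n)$, and average over the folds. ∎

### Proof of Theorem 3

Condition as above, and put $e_a=\hat S_a-S_a$ and $s_n=n^{-1/2}+r_n$. By (13) and $|d\Gamma|\lesssim dN+dt$,
$$E\Big(\int g\,de_a\Big)^2\lesssim s_n^2\int g^2dt,\qquad \sup_tE\,e_a(t)^2\lesssim s_n^2. \tag{14}$$
By (3) and the inequality in (1), $\|\tilde\omega-\omega\|_\infty\lesssim\eta$.

Let $H_a=-\int\tilde\omega S_{1-a}\,dS_a$. Model (1) gives $H_1=e^\beta H_0$, and both are bounded away from zero. Moreover,
$$\hat H_a-H_a=-\int\tilde\omega e_{1-a}\,dS_a-\int\tilde\omega S_{1-a}\,de_a-\int\tilde\omega(t)e_{1-a}(t-)\,de_a(t).$$
The two groups are independent. Conditioning on group $1-a$ and applying (14) shows that the last term is $O_p(s_n^2)$. The other two terms are $O_p(s_n)$.

Expand the logarithm and then replace $\tilde\omega$ by $\omega$. This costs $O_p(s_n^2+\eta s_n)=O_p(r_n)$. Since $-\int\omega S_0\,dS_1=\nu/(p_0p_1)$, we obtain
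$$\log\frac{\hat H_1}{\hat H_0}-\beta=\frac{p_0p_1}\nu\Big[\int\omega S_0\{-de_1-e_1e^\beta d\Lambda_0\}-\int\omega e^\beta S_1\{-de_0-e_0\,d\Lambda_0\}\Big]+O_p(r_n).$$

By Fubini's theorem, each integral has the form $\int g\,de_a$ with $g$ bounded. So (13) lets us replace $e_a$ by $\bar\Gamma_a-S_a$. The expressions in braces then become the group averages of $dM^{aug}_i$.

Finally, $\omega S_0=(1-\bar a)/p_0$ and $\omega e^\beta S_1=\bar a/p_1$. Substituting these and averaging over the folds gives the expansion.

The function $\psi$ is uniformly bounded, and (3) gives $|\tilde\psi_i-\psi_i|\lesssim\eta$. Hence $\hat\sigma^2=E\psi^2+o_p(1)$.

Since $E\{\Gamma(t)|T,A,Z\}=I(T>t)$, the conditional mean $E(\psi|T,A,Z)$ is $\nu^{-1}$ times the full data Cox score. That score has variance $\nu$. Thus $E\psi^2\ge1/\nu\gtrsim1$, and the Berry–Esseen theorem gives the uniform normal limit. ∎

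## D Proof of the Lower Bounds

Fix $\kappa>0$ and $t_0\in(0,1)$. Put $\delta=4\kappa n^{-1/2}$ and $g(t)=t/\sqrt{t+t_0}$. Constants in this section may depend on $\kappa,t_0,\alpha,\gamma$, unless they are called absolute.

For functions $\sigma,\rho$ of $(t,z)$ that equal 1 at $t=0$, define a law $P(\sigma,\rho)$ as follows:

- The groups are equally likely, and $Z$ is uniform in each.
- The times $T$ and $C$ are conditionally independent.
- In group 0, both times are standard exponential.
- In group 1, $S=e^{-t}\sigma$ and $S_c=e^{-t}\rho$ on $[0,1]$.

Relative to $P(1,1)$, an observation from group 1 has density
$$\mathcal L(\sigma,\rho)=\begin{cases}(\sigma-\partial_t\sigma)\rho&\text{at a failure},\\ (\rho-\partial_t\rho)\sigma&\text{at a censoring},\\ \sigma\rho&\text{at the end of follow-up}.\end{cases}$$
The map $\mathcal L$ is bilinear, and $\mathcal L(h,h)$ is linear in $h^2$. So, for any $c(z)\ge0$,
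$$\mathcal L(1,1)+c\,\mathcal L(g,g)=\mathcal L(\sigma_*,\sigma_*),\qquad \sigma_*=(1+cg^2)^{1/2}. \tag{15}$$

### Proof of Theorem 4

*Step 1: the construction for (a).* Let $s$ attain the maximum in (2), and put $x_j=\min\{s/\alpha_j,(1-s)/\gamma_j\}$. Then $0<s<1$ and $\sum_jx_j=D$.

Choose $\theta\in(2/D,1)$, and cut the $j$th axis into $k_j=\lceil\delta^{-\theta x_j}\rceil$ equal intervals. The number $k=\prod_jk_j$ of boxes satisfies $k/n\to\infty$. The amplitudes $\delta_1=\delta^s$ and $\delta_2=\delta^{1-s}$ satisfy
$$\delta_1\delta_2=\delta,\qquad \delta_1k_j^{\alpha_j}\to0,\qquad\delta_2k_j^{\gamma_j}\to0\quad\text{for every }j. \tag{16}$$

Take a smooth function supported inside the unit cube, with integral 0 and squared integral 1. Let $\varphi$ consist of a copy of it in each box, rescaled in its argument and multiplied by an independent random sign. Put $\sigma_*=(1+\delta g^2\varphi^2)^{1/2}$, which does not depend on the signs. Consider
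$$P_\varphi=P(1+\delta_1g\varphi,\ 1+\delta_2g\varphi),\qquad
P'_\varphi=\begin{cases}P(\sigma_*+\delta_1g\varphi,\ \sigma_*)&\text{if }\delta_1\ge\delta_2,\\ P(\sigma_*,\ \sigma_*+\delta_2g\varphi)&\text{if }\delta_1<\delta_2.\end{cases}$$

By (16) and $\delta\le\min(\delta_1,\delta_2)$, the hazards $1-\partial_t\sigma/\sigma$ and $1-\partial_t\rho/\rho$ tend to 1 in all the norms of Assumptions 2 and 3. These assumptions therefore hold for large $n$. Since $\int\varphi=0$, each $P_\varphi$ satisfies (1) with $\beta=0$.

*Step 2: the two mixtures are close.* By (15), on a box with sign $\chi$ the two densities have the form $\bar{\mathcal L}+\chi G$ and $\bar{\mathcal L}+\chi G'$, with the same $\bar{\mathcal L}$. In group 0, $\bar{\mathcal L}=1$ and $G=G'=0$. In both groups,
$$|G|+|G'|=O\{\max(\delta_1,\delta_2)\},\qquad|G-G'|=O\{\min(\delta_1,\delta_2)\}.$$

The box memberships of the $n$ subjects have the same distribution under all these laws. Given the memberships, different boxes are independent under each mixture.

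Consider a box with $q$ subjects. Averaging over its sign removes all terms of odd degree in $G$ or $G'$. The two mixture densities therefore agree if $q\le1$. Otherwise they differ by at most $c_1^q\delta$, for a constant $c_1$. For large $n$, both are at least $2^{-q}$. So their squared Hellinger distance is at most $c_2^q\delta^2I(q\ge2)$, for a constant $c_2$.

Squared Hellinger distance is subadditive over independent components. Averaging over the memberships bounds its value for the two $n$-sample mixtures by
$$k\delta^2\sum_{q\ge2}\frac{(c_2n/k)^q}{q!}=O(\delta^2n^2/k)=O(n/k)\to0.$$

*Step 3: restoring proportional hazards.* Add
$$r(t)=e^{\delta t/2}-\int\sigma_*(t,z)\,dz$$
to the first argument of $P'_\varphi$, and call the resulting law $P''_\varphi$. Its marginal survival function in group 1 is $e^{-(1-\delta/2)t}$. So it satisfies (1) with $\beta=\log(1-\delta/2)<-\delta/2$.

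Uniformly in $t$, and together with two derivatives,
$$r(t)=\frac\delta2\{t-g(t)^2\}+O(\delta^2)=\frac\delta2\,\frac{tt_0}{t+t_0}+O(\delta^2).$$
Hence $P''_\varphi\in\mathcal P$ for large $n$.

The function $tt_0/(t+t_0)$ is at most $t_0$, and its squared derivative has integral at most $t_0/3$. For large $n$, the densities of $P'_\varphi$ and $P''_\varphi$ are at least $1/2$. They differ by at most $2(|r|+|r'|)$ at an event, and by at most $2|r(1)|$ at the end of follow-up. Their squared Hellinger distance is therefore at most $c_3\delta^2t_0$ for large $n$, with $c_3$ absolute.

By subadditivity and convexity, the squared Hellinger distance between the two $n$-sample mixtures is at most $16c_3\kappa^2t_0$. Together with Step 2, this shows that the total variation distance $\tau_n$ between the mixtures of $P_\varphi^n$ and $(P''_\varphi)^n$ satisfies
$$\limsup_n\tau_n\le4\kappa\sqrt{c_3t_0}.$$

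The two values of $\beta$ differ by more than $2\kappa n^{-1/2}$. So any estimator has error at least $\kappa n^{-1/2}$ with probability at least $(1-\tau_n)/2$ under one of the mixtures. Letting $t_0\downarrow0$ proves (a).

*Step 4: part (b).* Now let $k=\lceil n^2\log n\rceil$. With independent random signs $\chi_i,\chi'_i$ indexed modulo $k$, put
$$\varphi_1(x)=\chi_{\lfloor kx\rfloor}\sin(2\pi kx)+\chi'_{\lfloor kx-1/4\rfloor}\cos(2\pi kx).$$
This function is continuous and bounded by $\sqrt2$. It has Lipschitz constant $O(k)$ and integral zero. For every $x$, $E\varphi_1(x)=0$ and $E\varphi_1(x)^2=1$. Let $\varphi_2$ be an independent copy.

Since $\alpha_1+\gamma_2<1/4$, we have $\delta k^{\alpha_1+\gamma_2}\to0$. So we can choose amplitudes with $\delta_1\delta_2=4\delta$, $\delta_1k^{\alpha_1}\to0$ and $\delta_2k^{\gamma_2}\to0$. Take
$$\sigma=1+\delta_1g\varphi_1(z_1),\qquad\rho=1+\delta_2g\varphi_2(z_2),\qquad f=1+\varphi_1(z_1)\varphi_2(z_2)/4,$$
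with this covariate density in both groups. Then $1/2\le f\le3/2$ and $\int f\sigma\,dz=1$. For large $n$, these laws therefore lie in $\mathcal P$ and have $\beta=0$.

Averaged over the signs, the density of one observation in group 1 is $\mathcal L(1,1)+\delta\mathcal L(g,g)$, and in group 0 it is 1. By (15), this is the density of $P'=P(\sigma_*,\sigma_*)$ with $\sigma_*=(1+\delta g^2)^{1/2}$.

Under $(P')^n$, with probability $1-O(n^2/k)\to1$, no two subjects involve a common sign. On this event the mixture density equals the density of $(P')^n$. So the total variation distance between them tends to zero. Step 3, applied to $P'$, completes the proof. ∎
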